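# The Cost of Bridging a Bounded Simulation-to-Reality Gap in Electron Microscope Calibration via Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract—** Calibration routines for electron microscopes are developed on simulators and are therefore biased on the real instrument. Evenness of the diagnostic data can make the aberration state identifiable, but this does not tell us how large a bias can be removed or how many images that takes. We answer both questions in a worst-case model. The instrument is exactly even and otherwise unknown. A given routine has bias at most a known $\gamma$, and noise of at most that size in fourth moment, on an ellipsoid of states with semi-axes $\rho_1,\dots,\rho_n$, the shortest being $\rho$. The bias may be any measurable function. We show that the state can be recovered to any accuracy if $\gamma<\rho/2$, and that in general it cannot if $\gamma>\rho/2$. For $\gamma\le\rho/15$ we give a globally convergent algorithm whose number of runs depends on the dimension only through $\kappa=\sum_i\gamma^2/\rho_i^2$. We also prove a lower bound for all adaptive methods. Together, these show that the optimal number of runs of the routine for accuracy $\epsilon<\gamma$ is
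$$\mathrm e^{(1/2+o(1))\kappa}+\Theta(\gamma^2/\epsilon^2)\qquad\text{as }\kappa\to\infty\text{ and }\gamma/\rho\to0 .$$

**Index Terms—** simulation-to-reality gap, calibration, symmetry, dither, sample complexity, electron microscopy

## I. Introduction

Atomic-resolution imaging with a scanning transmission electron microscope (STEM) requires its optical aberrations to be measured and corrected many times a day. Labeled experimental images are scarce, so automated routines are usually trained on a simulator. On the real instrument they make systematic errors that averaging does not remove.

The difficulty is that a systematic error looks like a change of the aberration state. Van Hulst, Heemels and Antunes [1] resolve this ambiguity by using the fact that the preprocessed images are an even function of the aberrations. They prove that the state and the model are jointly identifiable, and estimate both with a variational autoencoder and expectation maximization (VAE-EM). Their method performs well with three aberrations. They leave global convergence open and name the curse of dimensionality as an obstacle to treating more aberrations.

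Earlier work on such errors follows two lines. The first models the error. A flexible discrepancy term [2] is confounded with the physical parameter unless it is constrained [3]. Simulation-based corrections rely on a correct simulator [4], or on a correct combination of several incorrect ones [5].

The second line cancels the error by symmetry. Reversal methods do this in precision metrology [6]. In statistics, the center of an unknown symmetric signal on the line can be estimated efficiently under smoothness assumptions [7], [8]. To our knowledge, neither line determines how large an arbitrary error can be removed in $n$ dimensions, or at what cost.

This paper treats the simulator-based routine as a black box with bias at most $\gamma$ on an ellipsoidal range with semi-axes $\rho_i\ge\rho$. Assuming exact evenness and a fourth-moment bound on the noise, we make three contributions.

1. We locate the threshold for removing the bias at $\gamma=\rho/2$ (Theorem 2).
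2. For $\gamma\le\rho/15$, we give an algorithm that converges from every initial state in the range. It uses $\mathrm e^{O(\kappa)}\cdot O(1)+O(\gamma^2/\epsilon^2)$ runs, where $\kappa=\sum_i\gamma^2/\rho_i^2$ (Theorem 7). It needs no regularity of the bias and never estimates the observation model.
3. We show that both terms are necessary for every method (Theorem 8). The exponents of the two bounds agree, including the constant $1/2$, as $\kappa\to\infty$ and $\gamma/\rho\to0$.

Several of our tools are known. We use dither to smooth a nonlinearity [9], importance sampling at the sample size identified in [10], Maurey's sampling argument [11], online gradient ascent [12] and stochastic approximation [13]. The exponential lower bound hides a spherical cap, as is done for approximately convex optimization [14], [15] and, with a radial cutoff like ours, for Gaussian tilting [16]. The main new step is Lemma 4. It builds a dither from the competing estimates themselves, and this dither exposes false estimates whatever the bias and the dimension are.

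Section II formulates the problem and Section III gives the threshold. Section IV develops the algorithm, Section V states the lower bound and the resulting cost, and Section VI discusses limitations. All proofs are in the supplementary material at the end.

## II. Problem Formulation

### A. Aberration State and the Gap

As in [1], the state at time $t$ is $x_0+s(t)\in\mathbb R^n$. The initial state $x_0$ is unknown, and the cumulative input $s(t)$ may be chosen freely using all earlier data. An image taken in state $x$ has law $\mathsf P_x$, independently of the past.

A *routine* starts in some state $x$, takes a bounded number of images at offsets of its own choice, and returns an estimate $\hat x$ of $x$. It could be a trained network followed by a sign test, or a short run of VAE-EM. All procedures and kernels are assumed measurable.

Write $|\cdot|$ for the Euclidean norm. The *range* of the routine is $\mathcal X=\{x:\|x\|_{\mathcal X}\le1\}$, where $\|x\|_{\mathcal X}^2=\sum_i x_i^2/\rho_i^2$. With $\rho=\min_i\rho_i$ we have $\|x\|_{\mathcal X}\le|x|/\rho$. We assume that $x_0\in\mathcal X$, that $\mathcal X$ and $\gamma>0$ are known, and that the following conditions hold.

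- **(C1) Evenness.** $\mathsf P_{-x}=\mathsf P_x$ for all $x\in\mathbb R^n$.
- **(C2) Bounded gap.** $|\mathbb E_x\hat x-x|\le\gamma$ for all $x\in\mathcal X$.
- **(C3) Bounded noise.** $\mathbb E_x|\hat x-\mathbb E_x\hat x|^4\le\gamma^4$ for all $x\in\mathcal X$.

The latent model $z=f(x)+\nu$ of [1], with $f$ even, satisfies (C1). If the fourth moment in (C3) is $\sigma^4>\gamma^4$, averaging $\lceil2\sigma^2/\gamma^2\rceil$ runs restores the condition. Nothing is assumed about the routine's accuracy outside $\mathcal X$.

A strategy is *$\epsilon$-accurate* if, whenever these assumptions hold, its estimate is within $\epsilon$ of $x_0$ with probability at least $3/4$. Let $T^*(\epsilon)$ be the least number of runs needed by an $\epsilon$-accurate strategy that uses the routine as a black box. Put
$$\kappa=\sum_{i=1}^n\frac{\gamma^2}{\rho_i^2},\qquad \bar\kappa=\kappa+2 .$$
If $\mathcal X$ is a ball, then $\kappa=n\gamma^2/\rho^2$.

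The letter $C$ denotes absolute constants. Algorithms and proofs use units in which $\gamma=1$, as does every statement in which $\gamma$ does not appear.

### B. Mirrored Runs and Symmetry of the Bias

In a *mirrored run* we negate every offset that the routine requests and also negate its output. A *probe at $p$* sets the input to $-p$ and makes one direct and one mirrored run. It returns $Y$, defined as $p$ plus the mean of the two outputs.

**Lemma 1.** *There is an odd function $h$ with $|h|\le1$ such that every probe with $p-x_0\in\mathcal X$ satisfies*
$$\mathbb EY=x_0+h(p-x_0),\qquad \mathbb E|Y-\mathbb EY|^2\le\tfrac12,\qquad \mathbb E|Y-x_0|^4\le16. \tag{1}$$
*In particular, $\mathbb E|Y-x_0|^2\le3/2$.*

We call such a probe *valid*, and we set $h=0$ outside $\mathcal X$.

### C. Approach

By (1), valid probes placed symmetrically around $x_0$ have mean exactly $x_0$. Thus $x_0$ is a fixed point of the mean response under every such dither. There may be many other fixed points, and we deal with them in two stages.

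1. **Search (Section IV-B):** list the plausible fixed points, then eliminate the false ones with dithers built from the list.
2. **Refinement (Section IV-C):** learn dithers that make the mean response a contraction near $x_0$, then iterate.

## III. Identifiability under a Bounded Gap

Two centers of symmetry force the response to repeat along the line through them. Condition (C2) excludes this if the range is long enough to contain the contradiction.

**Theorem 2 (Threshold).**

*(a) Let $\rho>2\gamma$ and $\xi=\min\{1,(\rho/\gamma-2)/4\}$. For $0<\epsilon<\gamma$,*
$$T^*(\epsilon)\le(6/\xi)^n\big(2n\gamma/(\xi\epsilon)\big)^C .$$

*(b) Let $\rho<2\gamma$. There are a smooth noiseless instrument and a two-image routine satisfying (C1)–(C3), and two states in $\mathcal X$ at distance $2\min\{\rho,\gamma\}$, that give identical images under every input. Hence no strategy is $\epsilon$-accurate for $\epsilon<\min\{\rho,\gamma\}$.*

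The bound in (a) is exponential in $n$. The next section replaces $n$ by $\kappa$ when $\rho\ge15\gamma$.

## IV. State Estimation using Adaptive Dither

### A. Small Gaps

Let $\zeta$ have density $q(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$. Its score $\psi=-q'/q$ has mean zero and variance $\pi^2$. Let $U_a$ have independent coordinates distributed as $a\zeta$. For small $\kappa$, this fixed dither is enough.

**Proposition 3.** *Suppose $x_0$ lies in a known ball $\mathcal B$ of radius $r_{\mathcal B}<\rho/2$, and that*
$$\theta:=\frac{\pi\sqrt\kappa}{1-2r_{\mathcal B}/\rho}<1 .$$
*Take $a=\pi\gamma/\theta$ and any $c_0\in\mathcal B$. Let $Y_i$ be a probe at $c_i+U_a$, with fresh dither, and set*
$$c_{i+1}=\operatorname{Proj}_{\mathcal B}\Big(c_i+\frac{Y_i-c_i}{1+(1-\theta)i}\Big).$$
*Then $\mathbb E|c_T-x_0|^2\le 3\gamma^2/\big(2(1-\theta)^2T\big)$ for all $T\ge1$.*

For example, take three aberrations with $\rho_i=200$ nm, $\gamma=10$ nm and $r_{\mathcal B}=20$ nm. The root-mean-square error after $T$ probes is then below $19/\sqrt T$ nm.

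### B. Search

For the rest of this section assume $\rho\ge15$. For large $\kappa$, a fixed dither can leave false fixed points. The next lemma chooses a dither against a given set of candidates.

**Lemma 4 (Dither built from the candidates).** *Let $\mu$ be a finitely supported distribution on $\mathbb R^n$ with variance $\sigma^2=\mathbb E_\mu|c-\mathbb E_\mu c|^2>0$. There is a symmetric random vector $V$ with $|V|\le10$, whose law depends only on $\mu$, such that for every $x_0$ and every function $H:\mathbb R^n\to\mathbb R^n$ with $|H|\le1$,*
$$\mathbb E_{c\sim\mu}\big|c-x_0-\mathbb E_VH(c-x_0+V)\big|^2\ge\sigma^2/25 .$$

The vector $V$ is a truncated random walk whose steps are differences of random candidates.

Fix a target accuracy $0<r\le1/100$ and a large absolute constant $A$. Define
$$t=A\sqrt{\log(\bar\kappa/r)},\qquad K=\frac{\sqrt\kappa+2t}{1-13/\rho},\qquad r_1=\frac r{480K},\qquad r_0=\frac{r_1}{80K},$$
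$$D=(1+2r_0)K,\qquad W=\mathrm e^{D^2/2+Dt},\qquad N=\lceil W\mathrm e^{t^2}\rceil,$$
$$j=\lceil200/r_0^2\rceil,\qquad M=\lceil1200r_1^{-2}\log(100N^j)\rceil .$$

Given a center $c_0$, a *batch with dither $V$* consists of $N$ probes $Y_i$ at $c_0+V_i+Z_i/K$. Here the $V_i$ are independent copies of $V$, and the $Z_i$ are independent standard Gaussian vectors. One batch scores every candidate $c$ through
$$\hat R(c)=\frac1N\sum_{i=1}^N\min\{\omega_c(Z_i),W\}\,(c-Y_i),\qquad \omega_c(z)=\mathrm e^{K\langle c-c_0,z\rangle-K^2|c-c_0|^2/2}. \tag{2}$$
The weight $\omega_c$ recenters the batch at $c$. The search has four steps.

- **(S1) Localize.** Let $c_0$ be the mean of $\lceil50/r_0^2\rceil$ probes at $0$. Let $\mathcal B$ be the ball of radius $1+2r_0$ around $c_0$.
- **(S2) List.** Take a batch with $V=0$. List all averages of $j$ of its outputs that lie in $\mathcal B$.
- **(S3) Eliminate.** Repeat the following until the list is empty, for at most $M$ rounds. Let $\mu$ be uniform on the list, with mean $\bar c$ and variance $\sigma^2$.
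  - If $\sigma\le r_1$, record $\bar c$ as a *finalist* and delete all candidates within $2r_1$ of it.
  - Otherwise, take a new batch with the dither of Lemma 4 and delete all $c$ with $|\hat R(c)|>r_1/20$.
- **(S4) Compare.** For each pair of finalists at distance at least $r/2$, take a new batch with the dither of Lemma 4 for the uniform law on that pair. The finalist with the larger $|\hat R|$ loses. Return a finalist that never loses, or $c_0$ if there is none.

**Proposition 5.** *With probability at least $0.9$, the search returns a point within $r$ of $x_0$. It uses at most*
$$2\exp\Big(\frac{(\sqrt\kappa+5t)^2}{2(1-13/\rho)^2}\Big)$$
*probes.*

### C. Refinement

Put
$$a=\frac1{10\sqrt{\bar\kappa}},\qquad L=\frac\pi a,\qquad \beta=\frac1{200L^2},\qquad r_*=\frac{\beta^2}{10L},\qquad r=\frac{r_*}{100L}. \tag{3}$$
Let $U=U'+U''$ be a sum of two independent copies of $U_a$. Let $S$ be the score vector of $U'$, with coordinates $\psi(U'_l/a)/a$. Every probe below uses a fresh $U$. The refinement starts from a point $c_1$.

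- **(R1) Find the directions that need more dither.** Take $d=\lceil(400/\beta^2)^2\rceil$ probes at $c_1+U$. Let $E$ be the span of the vectors $Y_i-c_1$. Let $\Pi$ be the orthogonal projector onto $E$, and put $\Pi^\perp=I-\Pi$.
- **(R2) Learn a dither in $E$.** Let $\mathcal N$ be the set of matrices $Q=\Pi Q\Pi$ of nuclear norm at most $1$. Put $G=2L\sqrt d$, $M'=\lceil10^8G^2\rceil$ and $Q_1=0$. For $i=1,\dots,M'$, write the singular value decomposition $Q_i=\sum_l\lambda_ly_lu_l^\top$ and draw
$$v_i=10\sum_l\sqrt{\lambda_l}\,\zeta_lu_l ,$$
where the $\zeta_l$ are independent with density $q$. Probe at $c_1+v_i+U$ and set
$$X_i=\Pi(Y_i-c_1)S^\top\Pi,\qquad Q_{i+1}=\operatorname{Proj}_{\mathcal N}\big(Q_i+X_i/(G\sqrt{M'})\big),$$
with projection in the Frobenius norm. Finally, let $V$ be uniform on $\pm v_1,\dots,\pm v_{M'}$.
- **(R3) Iterate.** Let $\Psi(c)=\Pi^\perp Y+\Pi Y'$, where $Y$ is a probe at $c+U$ and $Y'$ is a probe at $c+V+U$. Put $N_i=2^i\lceil3200/r_*^2\rceil$ and $c^{(0)}=c_1$. Let $c^{(i+1)}$ be the mean of $N_i$ independent copies of $\Psi(c^{(i)})$. Return $c^{(i)}$ for the first $i$ with $N_i\ge1600/\epsilon^2$.

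**Proposition 6.** *If $|c_1-x_0|\le r$, the refinement returns a point within $\epsilon$ of $x_0$ with probability at least $0.96$. It uses at most $\bar\kappa^C+6400/\epsilon^2$ probes.*

### D. Algorithm Summary

The complete algorithm runs (S1)–(S4) with the accuracy $r$ from (3), and passes the result to (R1)–(R3).

**Theorem 7 (Global convergence).** *Assume (C1)–(C3), $\rho\ge15\gamma$ and $0<\epsilon<\gamma$. The algorithm is $\epsilon$-accurate, and the number of runs it uses is at most*
$$C\exp\Big(\frac{\kappa}{2(1-13\gamma/\rho)^2}+C\sqrt{\kappa\log(\kappa+2)}\Big)+C\frac{\gamma^2}{\epsilon^2}.$$

## V. Results on the Optimal Cost

The lower bound counts images. It applies to strategies that see the raw images, know the simulator and choose arbitrary inputs adaptively.

**Theorem 8 (Lower bound).** *Let $\rho\ge\gamma$ and $0<\epsilon<\gamma$. There is a two-image routine, exact on the simulator $f_0(x)=xx^\top$, for which every $\epsilon$-accurate strategy needs at least*
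$$\max\Big\{\frac14\exp\Big(\frac{\kappa}{2(1+13\gamma/\rho)^2}\Big),\ \Big(\frac{\gamma}{32\pi\epsilon}\Big)^2\Big\}$$
*images. The first bound already holds on a family of noiseless instruments whose observation maps are smooth, nonzero and compactly supported.*

A nonzero compactly supported map has only one center of symmetry. The instruments in this family are therefore identifiable, yet expensive to calibrate. Combining Theorems 7 and 8 gives the cost.

**Corollary 9.** *As $\kappa\to\infty$ and $\gamma/\rho\to0$, uniformly in $n$ and in $0<\epsilon<\gamma$,*
$$T^*(\epsilon)=\mathrm e^{(1/2+o(1))\kappa}+\Theta(\gamma^2/\epsilon^2).$$
*If $\mathcal X$ is a ball with $\rho\ge15\gamma$ and the ratio $\epsilon/\gamma<1$ is fixed, then $T^*(\epsilon)$ is polynomial in $n$ if and only if $\gamma/\rho=O(\sqrt{\log n/n})$.*

In the asymptotic regime of the corollary, the worst-case error changes abruptly. With fewer than $\mathrm e^{(1/2-o(1))\kappa}$ images, no method can guarantee any improvement on $\gamma$. With $T\ge\mathrm e^{(1/2+o(1))\kappa}$ runs, the error is $O(\gamma/\sqrt T)$, the order obtained by averaging an unbiased routine with noise level $\gamma$.

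## VI. Discussion

Adding an aberration increases $\kappa$ by the square of its relative gap $\gamma/\rho_i$. When $\rho\ge15\gamma$, the number of aberrations enters the cost only through this sum. Extending the range of a routine thus reduces the exponent just as improving its accuracy does.

### A. Limitations and Future Work

We do not prove that the EM iteration of [1] converges. Our guarantee is for a different algorithm, and it needs a known bound on the gap and exact evenness. The lower bound does apply to VAE-EM.

The constants in Theorem 7 are very large. Its candidate list can have size $\exp(\bar\kappa^C)$, so the computation can far exceed the number of images. Only the method of Proposition 3 is intended for direct use, and it has not been tested on a microscope.

At a fixed ratio $\gamma/\rho$, the exponents in Theorems 7 and 8 differ by a factor $1+O(\gamma/\rho)$. For $2\gamma<\rho<15\gamma$, our only general upper bound is that of Theorem 2. The case $\rho=2\gamma$ is not treated.

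### B. Applicability Beyond STEM

Optics enters only through (C1). The results hold for any instrument with known additive actuation whose data are even in the quantity to be nulled. For the calibration problem of [2], [3], they show that a symmetry and a bound on the bias can replace a prior on the discrepancy.

### C. Conclusion

Under (C1)–(C3), evenness removes any bias smaller than half the shortest semi-axis of the range. When the relative gap is small, the price is a single search of about $\mathrm e^{\kappa/2}$ runs, after which the error decreases at the parametric rate.

## Supplementary Material

### A. Proof of Lemma 1

Let $g(x)=\mathbb E_x\hat x-x$. In a mirrored run from $x$, a request for offset $s$ produces an image with law $\mathsf P_{x-s}=\mathsf P_{-x+s}$. The routine therefore behaves as if started at $-x$, and its negated output has mean $x-g(-x)$.

A probe has $x=x_0-p$, so the mean in (1) holds with $h(w)=\frac12(g(-w)-g(w))$. The two runs are independent, and each has variance at most $1$ by (C3). This gives the variance bound. The fourth-moment bound follows from the triangle inequality in $L^4$. ∎

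### B. Proof of Theorem 2

*(a)* Let $c_0$ be the mean of $\lceil50/\xi^2\rceil$ probes at $0$. By Chebyshev's inequality, $|c_0-x_0|\le1+\xi$ with probability at least $0.99$. Assume this event.

Let $H$ be the average of $h$ over balls of radius $\xi$. It is odd and bounded by $1$. Two such balls whose centers are at distance $\delta\le2\xi$ share a ball of radius $\xi-\delta/2$, so $H$ is $(n/\xi)$-Lipschitz. Put $\eta=\epsilon\xi/8$.

Probe at independent uniform points $p_i$ of the ball $B(c_0,6)$. If $p\in B(c_0,4)$ and $|p-x_0|\le\rho-\xi$, then
$$(6/\xi)^n\,\mathbf 1\{|p_i-p|\le\xi\}\,(Y_i-c_0)$$
depends only on valid probes. It has mean $x_0+H(p-x_0)-c_0$ and second moment at most $10(6/\xi)^n$.

Estimate this mean at each point of an $(\eta\xi/2n)$-net of $B(c_0,4)$, using coordinatewise medians of block means. Use $Cn\log(2n/\eta\xi)$ blocks of size $Cn(6/\xi)^n/\eta^2$. By Chebyshev's and Hoeffding's inequalities and a union bound, with probability at least $0.99$ the error is at most $\eta/2$ at all net points with $|p-x_0|\le\rho-\xi$.

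Add $c_0$ and extend the estimates by nearest neighbors. Since $\rho\ge2+4\xi$, this gives a function $\hat F$ with
$$|\hat F(p)-x_0-H(p-x_0)|\le\eta\quad\text{for }p\in B(c_0,4),\ |p-x_0|\le2+2\xi .$$
Return any $c\in B(c_0,1+\xi)$ such that
$$|\hat F(c+v)+\hat F(c-v)-2c|\le2\eta\quad\text{for all }|v|\le1+\xi .$$
The point $x_0$ passes this test.

Suppose that $c=x_0+\delta$ passes and $|\delta|>\epsilon$. Let $m$ be the least integer with $m|\delta|>1+\xi$. Since $|\delta|\le2+2\xi$, we have $m|\delta|\le2+2\xi$, and hence $m<4/\epsilon$.

Put $y_i=H(i\delta)-i\delta$. The test with $v=i\delta$ and the oddness of $H$ give
$$|y_{i+1}-y_{i-1}|\le4\eta\qquad(0\le i<m).$$
Since $y_0=0$ and $y_{-1}=-y_1$, it follows that $|y_m|\le2m\eta<\xi$. But $|y_m|\ge m|\delta|-1>\xi$, a contradiction.

*(b)* Let the first axis be the shortest. Put $\tau=2\min\{\rho,1\}$, so that $\tau>\rho$, and let the image be
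$$f(x)=\big(\cos(2\pi x_1/\tau),x_2^2,\dots,x_n^2\big).$$
Images at offsets $0$ and $(\tau/4,1,\dots,1)$ determine $x_2,\dots,x_n$ and the residue $y\in[0,\tau)$ of $x_1$ modulo $\tau$. On $\mathcal X$ we have $x_1\in\{y,y-\tau\}$. The estimate $\hat x_1=y-\tau/2$ therefore has error $\tau/2\le1$.

The states $\pm(\tau/2,0,\dots,0)$ lie in $\mathcal X$ and differ by a period of $f$. ∎

### C. Smoothing Identity and Proof of Proposition 3

The density of $U_a$ is $C^1$ with compact support. Its score $S$ satisfies $\mathbb ES=0$ and $\mathbb ESS^\top=L^2I$, where $L=\pi/a$. Let $F$ be a bounded measurable vector function and put $\bar F(w)=\mathbb EF(w+U_a)$. Differentiating the density gives the identity below, and Bessel's inequality gives the bound:
$$\nabla\bar F(w)=\mathbb E[F(w+U_a)S^\top],\qquad \|\nabla\bar F(w)\|_F^2\le L^2\,\mathbb E|F(w+U_a)|^2. \tag{4}$$

In Proposition 3 all probes are valid, because $2r_{\mathcal B}/\rho+a\sqrt\kappa=1$. By (4) and oddness, $|\bar h(w)|\le\theta|w|$.

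Put $\lambda=1-\theta$, $\eta_i=1/(1+\lambda i)$ and $\mathcal E_i=\mathbb E|c_i-x_0|^2$. Projection does not increase the distance to $x_0$, so
$$\mathcal E_{i+1}\le(1-\eta_i)(1-\eta_i+2\eta_i\theta)\,\mathcal E_i+\tfrac32\eta_i^2\le(1-\lambda\eta_i)^2\mathcal E_i+\tfrac32\eta_i^2 .$$
The first inequality gives $\mathcal E_1\le3/2$. Multiplying by $\eta_i^{-2}$ and summing yields $(1+\lambda(T-1))^2\mathcal E_T\le3T/2$. Finally, $1+\lambda(T-1)\ge\lambda T$. ∎

### D. Proof of Lemma 4

Let $\bar c=\mathbb E_\mu c$ and $m=\lceil9/\sigma^2\rceil$. Let $\Delta_1,\dots,\Delta_m,\Delta_2',\dots,\Delta_m'$ be independent copies of $c-\bar c$. Put
$$\Xi=\sum_{i=2}^m(\Delta_i-\Delta_i'),\qquad \chi(w)=(1-|w|/10)_+ .$$
Then $\mathbb E|\Xi|^2=2(m-1)\sigma^2\le18$, so $\mathbb E\chi(\Xi)\ge0.57$. Define $V$ by
$$\mathbb P(V=w)=\chi(w)\,\mathbb P(\Xi=w)/\mathbb E\chi(\Xi).$$
This law is symmetric and is supported in $|w|\le10$.

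Let $F(w)=\chi(w)H(\bar c-x_0+w)$, so that $|F|\le1$. The sum $\Delta_1+\Xi$ is invariant under permutations of $\Delta_1,\dots,\Delta_m$. Hence
$$\big|\mathbb E\langle F(\Delta_1+\Xi),\Delta_1\rangle\big|=\frac1m\Big|\mathbb E\Big\langle F(\Delta_1+\Xi),\sum_{i=1}^m\Delta_i\Big\rangle\Big|\le\frac\sigma{\sqrt m}\le\frac{\sigma^2}3 .$$
Replacing $\chi(\Delta_1+\Xi)$ by $\chi(\Xi)$ changes this expectation by at most $\mathbb E|\Delta_1|^2/10$. For independent $c\sim\mu$ and $V$, we obtain
$$\big|\mathbb E\langle H(c-x_0+V),c-\bar c\rangle\big|\le\frac{1/3+1/10}{0.57}\,\sigma^2\le\frac45\sigma^2 .$$
Since $\mathbb E\langle c-x_0,c-\bar c\rangle=\sigma^2$, it follows that
$$\mathbb E\big\langle c-x_0-\mathbb E_VH(c-x_0+V),\,c-\bar c\big\rangle\ge\sigma^2/5 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### E. Proof of Proposition 5

We analyze an idealized run in which every invalid probe returns $x_0$, so that (1) holds everywhere. The real and idealized runs agree until the first invalid probe. Step 6 bounds the probability of such a probe.

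Put $\alpha=\mathrm e^{-t^2/2}=(\bar\kappa/r)^{-A^2/2}$. The numbers $K$, $1/r_0$, $j$, $\log N$ and $M$ are all at most $(A\bar\kappa/r)^C$, with $C$ independent of $A$. Also $\bar\kappa/r\ge200$. We may therefore choose $A$ so that $\alpha$, multiplied by any of the finitely many polynomials in these numbers that occur below, is as small as required.

*Step 1: localization.* With probability at least $0.99$, $|c_0-x_0|\le1+r_0$. Condition on this event. Then $x_0\in\mathcal B$, and $|c-x_0|\le3$ for all $c\in\mathcal B$.

*Step 2: accuracy of a batch.* Put
$$H(w)=\mathbb Eh(w+Z/K),\qquad R(c)=c-x_0-\mathbb E_VH(c-x_0+V).$$
The function $H$ is odd and bounded by $1$. Differentiating the Gaussian density shows that it is $K$-Lipschitz. For symmetric $V$ and $c\in\mathcal B$, we thus have
$$|R(c)|\le4,\qquad |R(c)|\le2K|c-x_0|. \tag{5}$$

Reweighting by $\omega_c$ shifts the mean of $Z$ to $K(c-c_0)$. Hence $\mathbb E[\omega_c(Z)(c-Y)]=R(c)$. Under the reweighted law, $\log\omega_c$ is Gaussian with mean $\lambda^2/2$ and variance $\lambda^2$, where $\lambda=K|c-c_0|\le D$. So $\tilde\omega_c=\min\{\omega_c,W\}$ satisfies
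$$\mathbb E(\omega_c-\tilde\omega_c)\le\alpha,\qquad \mathbb E\tilde\omega_c^2\le W. \tag{6}$$
Given the probe location, $c-Y$ has a mean of norm at most $4$ and second moment at most $17$. Consequently,
$$\mathbb E|\hat R(c)-R(c)|^2\le16\alpha^2+17W/N\le33\alpha^2. \tag{7}$$

*Step 3: the list contains a good candidate.* For the analysis only, mark the $i$th probe of (S2) with probability $\tilde\omega_{x_0}(Z_i)/W$. The number of marked probes is binomial with mean at least $1/(2\alpha^2)$. It is therefore at least $j$ with probability at least $0.99$.

Extend the batch to an infinite sequence. The marked outputs are independent and identically distributed, with $\mathbb E|Y-x_0|^2\le3/2$. Oddness gives
$$\mathbb E[\omega_{x_0}(Z)\,h(c_0+Z/K-x_0)]=H(0)=0 .$$
By (6), the mean of a marked output is thus within $\alpha/(1-\alpha)\le2\alpha$ of $x_0$.

The average $c^*$ of the first $j$ marked outputs has mean square error at most $4\alpha^2+3/(2j)\le r_0^2/100$. With probability at least $0.98$, therefore, $|c^*-x_0|\le r_0$ and $c^*$ is on the list. The list has at most $N^j$ entries.

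*Step 4: elimination.* A round with $\sigma\le r_1$ deletes at least three quarters of the list.

In a round with $\sigma>r_1$, Lemma 4 gives $\mathbb E_\mu|R|^2\ge r_1^2/25$. Since $|R|\le4$, a fraction at least $r_1^2/600$ of the list has $|R|>r_1/10$. By (7), each of these entries is deleted with probability at least $1/2$.

In either case, the conditional expected size of the list is multiplied by at most $1-r_1^2/1200$. After $M$ rounds the list is empty with probability at least $0.99$.

By (5), $|R(c^*)|\le r_1/40$ for every symmetric dither. By (7), the probability that $c^*$ is ever deleted because of its score is at most $CM\alpha^2/r_1^2\le0.01$. Outside these failure events, $c^*$ is deleted when a finalist $c^\dagger$ is recorded. Then $|c^\dagger-x_0|\le2r_1+r_0\le3r_1$.

*Step 5: comparison.* There are at most $M$ finalists, all in $\mathcal B$. By (7), all scores in (S4) have error at most $r/80$, except with probability $CM^2\alpha^2/r^2\le0.01$.

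In each comparison $\sigma\ge r/4$, so Lemma 4 shows that one member of the pair has $|R|\ge r/20$. By (5), $|R(c^\dagger)|\le6Kr_1=r/80$. Thus $c^\dagger$ wins every comparison in which it takes part.

It follows that an undefeated finalist exists, and that each one is within $r/2$ of $c^\dagger$. The output is within $r/2+3r_1\le r$ of $x_0$.

*Step 6: cost and validity.* The number of probes is at most
$$\lceil50/r_0^2\rceil+N(1+M+M^2)\le N/\alpha\le2\alpha\,\mathrm e^{(D+2t)^2/2}. \tag{8}$$
Since $D+2t\le(\sqrt\kappa+5t)/(1-13/\rho)$, this gives the stated cost.

The function $z\mapsto\|z\|_{\mathcal X}$ is $(1/\rho)$-Lipschitz, and $\mathbb E\|Z\|_{\mathcal X}\le\sqrt\kappa$. The Gaussian concentration inequality [17] gives
$$\mathbb P\big(\|Z\|_{\mathcal X}>\sqrt\kappa+u/\rho\big)\le\mathrm e^{-u^2/2}.$$
Take $u=D+2t$. By (8), with probability at least $1-2\alpha$, every batch location $p$ satisfies
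$$\|p-x_0\|_{\mathcal X}\le\frac{11+r_0}\rho+\frac{\sqrt\kappa+(D+2t)/\rho}K\le\frac{13}\rho+\frac{\sqrt\kappa+2t}K=1 .$$
The probes of (S1) are valid because $x_0\in\mathcal X$. All failure probabilities together sum to less than $0.1$. ∎

### F. Proof of Proposition 6

We have $\|U\|_{\mathcal X}\le2a\sqrt\kappa\le1/5$. Every probe at $c+v+U$ with $|c-x_0|\le r_*$ and $|v|\le10$ is therefore valid.

In this subsection, let $H(w)=\mathbb Eh(w+U)$ and $J=\nabla H$. Then $H$ is odd and $J$ is even. Applying (4) to $U'$, and then to $U''$, gives
$$\|J(w)\|_F\le L,\qquad \|J(w)-J(w')\|_F\le L^2|w-w'|,$$
$$|J(w)^\top e|^2\le L^2\,\mathbb E\langle h(w+U),e\rangle^2\quad\text{for every vector }e. \tag{9}$$

*Step 1: the response is small outside $E$.* Let $\Sigma$ be the second moment matrix of $Y-c_1$ in (R1), and let $\hat\Sigma$ be its empirical version. By (1), $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le81/d$. With probability at least $0.99$, we thus have $\|\hat\Sigma-\Sigma\|_F\le\beta^2/4$.

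For a unit vector $e\perp E$ we have $e^\top\hat\Sigma e=0$. A probe at $c_1+U$ therefore satisfies $\mathbb E\langle Y-x_0,e\rangle^2\le\beta^2/2+2r^2$.

The conditional second moment given the probe location is at most $3/2$. By (4), moving the center from $c_1$ to $c$ changes the last expectation by at most $\frac32L|c-c_1|$. Hence, for $|c-x_0|\le r_*$, a probe at $c+U$ satisfies
$$\mathbb E\langle Y-x_0,e\rangle^2\le\beta^2\quad\text{for all unit }e\perp E. \tag{10}$$
By Jensen's inequality, (9) and $H(0)=0$,
$$|\Pi^\perp H(\delta)|\le L\beta|\delta|\qquad(|\delta|\le r_*). \tag{11}$$

*Step 2: the learned dither has small gain on $E$.* Put $\delta_0=c_1-x_0$. Given the past and $v_i$, identity (4) and the bound $\mathbb E|\Pi S|^2\le dL^2$ give
$$\mathbb EX_i=\Pi J(\delta_0+v_i)\Pi,\qquad \mathbb E\|X_i\|_F^2\le G^2 .$$
Now condition only on the past and integrate by parts in each $\zeta_l$:
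$$\mathbb E\langle Q_i,X_i\rangle=\sum_l\lambda_l\,\mathbb E\,y_l^\top J(\delta_0+v_i)u_l=\frac1{10}\,\mathbb E\Big\langle H(\delta_0+v_i),\sum_l\sqrt{\lambda_l}\,\psi(\zeta_l)y_l\Big\rangle\le\frac\pi{10}. \tag{12}$$
The last step uses $|H|\le1$, the orthonormality of the $y_l$, and $\sum_l\lambda_l\le1$.

Let $\eta=1/(G\sqrt{M'})$. For every $Q\in\mathcal N$,
$$\|Q_{i+1}-Q\|_F^2\le\|Q_i-Q\|_F^2+2\eta\langle Q_i-Q,X_i\rangle+\eta^2\|X_i\|_F^2 .$$
Sum over $i$ and maximize over $Q$, using $\|Q\|_F\le1$ and the duality of the nuclear and operator norms. This gives
$$\Big\|\frac1{M'}\sum_iX_i\Big\|_{\rm op}\le\frac1{M'}\sum_i\langle Q_i,X_i\rangle+\Big[\frac1{2\eta M'}+\frac\eta{2M'}\sum_i\|X_i\|_F^2\Big].$$

The following three quantities each have expectation at most $G/\sqrt{M'}$:

- the term in brackets;
- the absolute deviation of $\frac1{M'}\sum_i\langle Q_i,X_i\rangle$ from the average of the conditional means in (12);
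- the Frobenius norm of $\frac1{M'}\sum_i\big(X_i-\Pi J(\delta_0+v_i)\Pi\big)$.

For the last two, this follows from the orthogonality of martingale differences. By Markov's inequality, the three sum to at most $0.03$ with probability at least $0.99$.

Put $\bar J=\mathbb EJ(V)=\frac1{M'}\sum_iJ(v_i)$, where the equality holds because $J$ is even. Using (9), we conclude that
$$\|\Pi\bar J\Pi\|_{\rm op}\le\pi/10+0.03+L^2r\le0.35. \tag{13}$$

*Step 3: contraction.* Condition on the good events of Steps 1 and 2. The block $B=\Pi\bar J\Pi^\perp$ need not be small, but $\|B\|_F\le L$. We absorb it into the Euclidean-type norm
$$\|x\|_*^2=|x|^2+25|Bx|^2,$$
which is used only in the analysis.

For $c=x_0+\delta$ with $|\delta|\le r_*$, the mean of $\Psi(c)-x_0$ is
$$m(\delta)=\Pi^\perp H(\delta)+\Pi\,\mathbb EH(\delta+V).$$
Since $\mathbb EH(V)=0$, the bounds (9) and (13) show that the second term has norm at most $(0.35+L^2r_*)|\delta|+|B\delta|$. By (11), $|Bm(\delta)|\le L^2\beta|\delta|$. Therefore
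$$\|m(\delta)\|_*\le(0.35+L^2r_*+L\beta+5L^2\beta)|\delta|+|B\delta|\le0.4|\delta|+|B\delta|\le\tfrac12\|\delta\|_* .$$
The rows of $B$ are orthogonal to $E$, so (1) and (10) give
$$\mathbb E\|\Psi(c)-x_0\|_*^2\le3+25L^2\beta^2\le4 .$$

Let $\delta_i=c^{(i)}-x_0$. Let $\mathcal E_i$ be the expectation of $\|\delta_i\|_*^2$ restricted to the event that $|\delta_l|\le r_*$ for all $l<i$. The last two displays give
$$\mathcal E_{i+1}\le\mathcal E_i/4+4/N_i .$$
Also $\mathcal E_0\le26L^2r^2\le16/N_0$. By induction, $\mathcal E_i\le16/N_i$.

The probability that some $|\delta_i|$ exceeds $r_*$ is at most $\sum_i\mathcal E_i/r_*^2\le0.01$. The probability that this does not happen and the output has error above $\epsilon$ is at most $16/(N_i\epsilon^2)\le0.01$.

Steps (R1) and (R2) use $d+M'\le\bar\kappa^C$ probes, and (R3) uses at most $6400/\epsilon^2$. ∎

### G. Proof of Theorem 7

The accuracy in (3) satisfies $\bar\kappa^{-C}\le r\le1/100$, so $t\le C\sqrt{\log\bar\kappa}$. Propositions 5 and 6 give success probability at least $0.86$.

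Each probe costs two runs. To obtain the stated bound, expand the exponent in Proposition 5 and use $1-13/\rho\ge2/15$ and $\log\bar\kappa\le C\big(1+\sqrt{\kappa\log\bar\kappa}\big)$. ∎

### H. Proof of Theorem 8

*The routine.* Suppose that in every state $y$ with $\|y\|_{\mathcal X}\le1+6/\rho$, the image is $ww^\top$ for some $w$ with $|w-y|\le\gamma'\le1$. We describe a routine whose error on $\mathcal X$ is always at most $\gamma'$.

The first image, taken at $x$, determines a vector $w$ up to sign. The second determines a vector $w_2$ up to sign.

- If $|w|>3$, choose $w'\in\{\pm w\}$ and take the second image at offset $3w'/|w'|$. Then $|w_2|\ge|w|+1$ if $w'=w$, and $|w_2|\le|w|-1$ otherwise. This identifies $w$, which is returned.
- If $|w|\le3$, then $|x|\le4$. Take the second image at offset $o=(6,0,\dots,0)$. Since $|w_2-o|\le5$, the first coordinate of $w_2$ is positive, which fixes its sign. Return $w_2-o$.

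On the simulator $\gamma'=0$, so the routine is exact there.

*The exponential bound.* Define $\eta$ by $1-\eta=(\rho+10)/(\rho+13)$. Let $\varphi:\mathbb R\to[-1,1]$ be smooth and odd, with $\varphi=1$ on $[\eta,\infty)$. Let $\Lambda$ be a smooth odd map with $\Lambda(y)=y$ for $\|y\|_{\mathcal X}\le1+7/\rho$ and $\Lambda(y)=0$ for $\|y\|_{\mathcal X}\ge1+8/\rho$. For a unit vector $e$, put
$$\phi_e(x)=\Lambda\big(x-\varphi(\langle x,e\rangle)e\big),\qquad f_e=f_0\circ\phi_e,\qquad x_0=e .$$
The map $f_e$ is even, smooth, nonzero and compactly supported. The routine applies with $\gamma'=1$ and has a deterministic output, so (C1)–(C3) hold.

Give the strategy the more informative observation $\phi_e(e+s)$ at input $s$. This observation equals $\Lambda(s)$ unless
$$\|s\|_{\mathcal X}<1+10/\rho\quad\text{and}\quad\langle s,e\rangle<-(1-\eta). \tag{14}$$
Draw $e$ with coordinates $\pm1/(\rho_i\sqrt\kappa)$ and independent fair signs. Then $|e|=1$. For each fixed $s$, Hoeffding's inequality [17] bounds the probability of (14) by
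$$p_*=\exp\Big(-\frac{(1-\eta)^2\kappa}{2(1+10/\rho)^2}\Big)=\exp\Big(-\frac\kappa{2(1+13/\rho)^2}\Big).$$

Fix the internal randomness of a strategy that takes $T$ images, and run it on the answers $\Lambda(s)$. This produces $T$ inputs and an estimate that do not depend on $e$. The real run is identical unless one of these inputs satisfies (14).

At most one of $\pm e$ is within $\epsilon<1$ of the fixed estimate. The success probability, averaged over $e$, is thus at most $1/2+Tp_*$. Hence $T\ge1/(4p_*)$.

*The parametric bound.* At least one image is needed, so we may assume $\epsilon\le1/4$. We use Assouad's method [18].

Let the image be $f_0(x+\nu)$, where $\nu$ is a fresh copy of $U_a$ with $a=1/(2\sqrt n)$. This instrument is even, and the routine applies with $\gamma'=1/2$. So (C1)–(C3) hold. Give the strategy the vectors $x_0+\nu_1,\dots,x_0+\nu_T$, from which it can compute all its images.

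Draw $x_0$ uniformly from $\{\pm\Delta\}^n$, where $\Delta=4\epsilon/\sqrt n$. The square root of the density of one noise coordinate has a derivative of $L^2$ norm $\pi/(2a)$. Flipping one sign of $x_0$ therefore moves the square root of the density of one observation by at most $\pi\Delta/a=8\pi\epsilon$ in $L^2$. For $T$ observations, the total variation distance is at most $8\pi\epsilon\sqrt T$.

If $T<(32\pi\epsilon)^{-2}$, every sign is misestimated with probability at least $3/8$. But an estimate within $\epsilon$ of $x_0$ has at most $n/16$ wrong signs. An $\epsilon$-accurate strategy would thus have an expected fraction of wrong signs at most $1/16+1/4<3/8$, a contradiction. ∎
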